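\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ck}{\mathsf{CK}}
\newcommand{\muck}{\mathsf{lab}\mu\mathsf{CK}_\omega}
\newcommand{\muik}{\mathsf{lab}\mu\mathsf{IK}_\omega}
\newcommand{\mugk}{\mathsf{lab}\mu\mathsf{GK}_\omega}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cone}{\operatorname{cone}}

\title{The Constructive $\mu$-calculus:\\ Soundness and Completeness without Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that Pacheco's non-wellfounded proof system for the constructive $\mu$-calculus is sound and weakly complete for well-named sentences over $\ck$-models.
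The printed system needs three local corrections, and we show that the theorem fails if any one of them is omitted.
Our proof uses no games, ordinal approximants, signatures or saturation conditions.
Both directions come from one lemma, proved by induction on formulas from the Knaster--Tarski Theorem and Zorn's Lemma.
The same lemma gives the equivalence of game and Kripke semantics, with positional strategies, and the corresponding soundness and completeness theorems over $\mathsf{IK}$ and $\mathsf{GK}$.
\end{abstract}

\section{Introduction}
We reprove the main theorem of Pacheco~\cite{Pac26}: a well-named sentence of the constructive $\mu$-calculus holds in all $\ck$-models if and only if it has a proof in the fully-labeled non-wellfounded system $\muck$.
We keep his semantics and allow a larger class of sentences, including unguarded ones.
The definition of $\muck$ has to be corrected in the right rule for $\Box$, in the trace relation and in the axiom for $\bot$.
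Remark~\ref{rem::corrections} gives the corrections and a counterexample for each.

For Kozen's classical $\mu$-calculus~\cite{Koz83}, non-wellfounded proofs go back to Niwi\'nski and Walukiewicz~\cite{NW96}.
To relate such proofs to models, one must choose witnesses for true formulas so that no least fixed-point is postponed forever.
The choice may depend only on the world and the formula, because many traces can meet in one formula of a sequent.
It is usually obtained from the ordinal signatures of Streett and Emerson~\cite{SE89}, or from the positional determinacy of parity games~\cite{EJ91,Zie98}.

In the constructive setting, the models are those of Mendler and de Paiva~\cite{MdP05} and the sequents are those of Marin, Morales and Stra{\ss}burger~\cite{MMS21}.
The argument in~\cite{Pac26}, the only one we know for this theorem, has three layers.
Approximants yield two families of signatures.
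Signatures yield the correctness of an evaluation game.
Strategies in that game are then compared with branches of pre-proofs, using eighteen saturation conditions for completeness.
For related intuitionistic systems, completeness has been obtained from the determinacy of proof search games~\cite{DGM23,Zen26}.

The work closest to our method is by Hofmann and Rue{\ss}~\cite{HR14}, on the classical $\mu$-calculus.
They construct winning strategies by induction on formulas, using the Knaster--Tarski Theorem in place of signatures.
These strategies need not be positional.
Over finite systems they also compute positional ones, by iterating a biased union of partial strategies.
We borrow both the shape of their induction and this union; gluing positional strategies is also familiar from~\cite{Zie98}.
Keiren and Cleaveland~\cite{KC22} avoid ordinal unfoldings in a different way, for model checking tableaux.

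\subparagraph*{Our contribution}
We work with \emph{certificates}, a variant of the well-founded pre-models of~\cite{SE89} and the partial strategies of~\cite{HR14}.
Three choices make the proof short.

First, we run the induction on formulas inside a \emph{maximal} certificate.
Maximality makes the set of certified worlds a prefixed point, so it contains the least fixed-point.
This gives positional choices on arbitrary models with no iteration and no determinacy theorem.

Second, certificates are closed under persistence along the intuitionistic order.
A trace can follow this order without decomposing its formula, which is not a move of the evaluation game.
With persistence built in, every trace along a suitable branch maps to a path of the certificate, and soundness follows.

Third, we put all truth conditions in the form ``every clause has a correct member''.
Completeness then follows by running a certificate against a branch of a proof search, as is done with strategies in~\cite{NW96,Pac26}.
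The search repeats every rule forever, following Brotherston and Simpson~\cite{BS11}, so it needs no saturation test.

The only outside results we use are the Knaster--Tarski Theorem and Zorn's Lemma.
Game semantics (Section~\ref{subsec::games}) becomes a corollary, on which nothing else depends.

\section{Constructive \texorpdfstring{$\mu$}{mu}-calculus}
\subsection{Syntax}
\emph{Formulas} are built from propositions $P\in\mathrm{Prop}$, variables $X\in\mathrm{Var}$ and $\bot$ by $\land$, $\lor$, $\to$, $\Box$, $\Diamond$ and the binders $\eta X$, where $\eta\in\{\mu,\nu\}$.
An occurrence is \emph{positive} if it lies in the antecedents of an even number of implications, and \emph{negative} otherwise.
We form $\eta X.\psi$ only when all free occurrences of $X$ in $\psi$ are positive.
A \emph{sentence} is a formula without free variables.

\begin{definition}
A formula is \emph{clean} if no variable is bound twice in it, no variable is both free and bound in it, and it has no subformula $\eta X.X$.
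If $X$ is bound in a clean formula, we write $\eta X.\psi_X$ for the subformula that binds it.
The \emph{atoms} of a clean formula are $\bot$, the propositions and its free variables.
\end{definition}

Subformulas of clean formulas are clean.
The well-named sentences of~\cite{Pac26} are clean, since they are guarded and bind each variable at most once.

\subsection{Kripke Semantics}
\begin{definition}
A \emph{$\ck$-model} $M=\tuple{W,W^\bot,\preceq,R,V}$ consists of a non-empty set $W$, a preorder $\preceq$ and a relation $R$ on $W$, a set $W^\bot\subseteq W$ closed under $\preceq$- and $R$-successors, and a valuation $V$.
The valuation assigns a $\preceq$-upset to every proposition and variable, with $W^\bot\subseteq V(P)$ for $P\in\mathrm{Prop}$.
\end{definition}

We write $w\models\psi$ for $w\in\|\psi\|^M$.
Propositions and variables are interpreted by $V$, $\bot$ by $W^\bot$, $\land$ by intersection and $\lor$ by union. Moreover:
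\begin{itemize}
\item $w\models\chi\to\theta$ iff every $v\succeq w$ with $v\models\chi$ has $v\models\theta$;
\item $w\models\Box\chi$ iff $u\models\chi$ whenever $w\preceq vRu$;
\item $w\models\Diamond\chi$ iff for every $v\succeq w$ there is $u$ with $vRu$ and $u\models\chi$;
\item $\|\mu X.\psi\|^M$ and $\|\nu X.\psi\|^M$ are the least and greatest fixed-points of the operator $A\mapsto\|\psi\|^{M[X\mapsto A]}$ on $\mathcal P(W)$.
\end{itemize}
Here $M[X\mapsto A]$ changes the value of $X$ to $A$.
The truth conditions make sense for any $A\subseteq W$, and $M[X\mapsto A]$ is a $\ck$-model when $A$ is an upset.
We write $\ck\models\varphi$ if $\varphi$ holds at every world of every $\ck$-model.

The Knaster--Tarski Theorem~\cite{Tar55} says that a monotone operator $F$ on $\mathcal P(W)$ has a least fixed-point, contained in every $A$ with $F(A)\subseteq A$, and a greatest fixed-point, containing every $A$ with $A\subseteq F(A)$.

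\begin{proposition}\label{prop::persistence}
The operators in the truth conditions are monotone, and in a $\ck$-model every $\|\psi\|^M$ is an upset.
\end{proposition}
\begin{proof}
The routine induction is in Appendix~\ref{app::A}.
\end{proof}

\subsection{Signed Formulas}
As in tableau systems, we attach a sign $s\in\{+,-\}$ to formulas, with $\|\psi^+\|^M=\|\psi\|^M$ and $\|\psi^-\|^M=W\setminus\|\psi\|^M$.
The \emph{children} of $\psi^s$ are the immediate subformulas of $\psi$ with sign $s$, except that the antecedent of an implication gets the other sign.
Taking children zero or more times gives the \emph{signed subformulas}.
In a clean signed formula, positivity ensures that a bound variable occurs only with the sign of its binder.
We call $(\mu X.\psi)^+$ and $(\nu X.\psi)^-$ \emph{inductive}.

Let $\varphi$ be clean.
A \emph{thread} of $\varphi^s$ is an infinite sequence of its signed subformulas in which each term is followed by itself, by one of its children, or, if the term is a bound variable $X^t$, by $\psi_X^t$.
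A step of the last kind \emph{regenerates} $X$.

\begin{proposition}\label{prop::outermost}
If a thread is not eventually constant, then among the variables it regenerates infinitely often there is a unique $X$ such that all the others are bound in $\psi_X$.
\end{proposition}
\begin{proof}
This standard fact is proved in Appendix~\ref{app::B}.
\end{proof}

\begin{definition}
The variable in Proposition~\ref{prop::outermost} is called \emph{outermost}.
A thread is \emph{progressing} if it is not eventually constant and the signed formula binding its outermost variable is inductive.
\end{definition}

Progress is unaffected by deleting an initial segment, or by repeating each term finitely often.
Reversing all signs gives the \emph{opposite} thread, which has the same outermost variable.
So if a thread is not eventually constant, exactly one of it and its opposite is progressing.

\section{Certificates and Game Semantics}
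\subsection{Definition of Certificates}
Fix a $\ck$-model $M$, a clean formula $\varphi$ and a sign $s$.
A \emph{claim} is an expression $p=w:\psi^t$ with $w\in W$.
It is \emph{correct} if $w\in\|\psi^t\|^M$, and its \emph{opposite} $\bar p$ has the other sign.
For a subformula $\psi$ of $\varphi$, the \emph{clauses} of $w:\psi$ are the following sets of claims.
\begin{center}
\renewcommand\arraystretch{1.2}
\begin{tabular}{l|l}
$\psi$ & clauses of $w:\psi$\\\hline
an atom of $\varphi$ & none if $w\models\psi$; the empty clause otherwise\\
$\chi\land\theta$ & $\{w:\chi^+\}$ and $\{w:\theta^+\}$\\
$\chi\lor\theta$ & $\{w:\chi^+,\ w:\theta^+\}$\\
$\chi\to\theta$ & $\{v:\chi^-,\ v:\theta^+\}$, for each $v\succeq w$\\
$\Box\chi$ & $\{u:\chi^+\}$, for each $v,u$ with $w\preceq vRu$\\
$\Diamond\chi$ & $\{u:\chi^+\mid vRu\}$, for each $v\succeq w$\\
$\eta X.\psi_X$, or $X$ bound in $\varphi$ & $\{w:\psi_X^+\}$
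\end{tabular}
\end{center}
In all rows but the last, the truth conditions say:
\begin{equation}\label{eq::clauses}
w\models\psi\iff\text{every clause of $w:\psi$ contains a correct claim.}
\end{equation}
Put $\cone(w:\psi^+)=\{v:\psi^+\mid v\succeq w\}$ and $\cone(w:\psi^-)=\{v:\psi^-\mid v\preceq w\}$.
By Proposition~\ref{prop::persistence}, the cone of a correct claim consists of correct claims.

\begin{definition}
A \emph{justification} of $p=w:\psi^t$ is a set $K\cup\cone(p)$ where:
\begin{itemize}
\item if $t=+$, then $K$ consists of members of clauses of $w:\psi$ and meets every such clause;
\item if $t=-$, then $K=\{\bar c\mid c\in C\}$ for some clause $C$ of $w:\psi$.
\end{itemize}
A \emph{selection} for $(M,\varphi^s)$ is a function $G$, defined on a set of claims about signed subformulas of $\varphi^s$, such that each $G(p)$ is a justification of $p$.
A \emph{$G$-path} is an infinite sequence $p_0,p_1,\dots$ in $\dom G$ with $p_{i+1}\in G(p_i)$.
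Its signed formulas form a thread, and the path is \emph{progressing} if this thread is.

A \emph{certificate} is a selection $G$ which has no progressing path and satisfies $G(p)\subseteq\dom G$ for all $p\in\dom G$.
\end{definition}

Note that $p\in G(p)$, and that a claim about an atom has a justification only if it is correct.

\subsection{Existence of Certificates}
\begin{lemma}\label{lem::maximal}
There is a certificate $G$ for $(M,\varphi^s)$ with the following property.
Let $H$ be a selection such that $H(p)\subseteq\dom H\cup\dom G$ for all $p\in\dom H$, and such that no progressing $H$-path avoids $\dom G$.
Then $\dom H\subseteq\dom G$.
\end{lemma}
\begin{proof}
Order the certificates by extension of functions.
The union of a chain is a certificate, because a path starting in the domain of one member is a path of that member.
By Zorn's Lemma there is a maximal certificate $G$.

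Extend $G$ by using $H$ on $\dom H\setminus\dom G$.
The values of the extension lie in its domain.
Each of its paths either is an $H$-path avoiding $\dom G$, or enters $\dom G$ and is a $G$-path from then on.
So the extension is a certificate, and by maximality it equals $G$.
\end{proof}

\begin{lemma}[Certificate Lemma]\label{lem::certificate}
For every $\ck$-model $M$, clean formula $\varphi$ and sign $s$, some certificate for $(M,\varphi^s)$ has all correct claims $w:\varphi^s$ in its domain.
\end{lemma}
\begin{proof}
We use induction on $\varphi$, for all $M$ and $s$.
Take $G$ from Lemma~\ref{lem::maximal}.
It is enough to give each correct claim $p=w:\varphi^s$ a justification $K\cup\cone(p)$ with $K\subseteq\dom G$.
Indeed, these justifications form a selection whose domain includes the cones and whose paths have constant threads, so Lemma~\ref{lem::maximal} puts all these claims in $\dom G$.

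Suppose first that $\varphi$ is not a fixed-point formula.
A certificate for a child of $\varphi^s$ is also one for $\varphi^s$.
By the induction hypothesis and Lemma~\ref{lem::maximal}, $\dom G$ contains all correct claims about children of $\varphi^s$.
Now use~\eqref{eq::clauses}.
If $s=+$, let $K$ consist of the correct members of the clauses of $w:\varphi$.
If $s=-$, take a clause with no correct member and let $K$ consist of the opposites of its members.

Suppose now that $\varphi=\eta X.\psi$, and put
\[B=\{w\mid w:\psi^s\in\dom G\}.\]
We need $\|\varphi^s\|^M\subseteq B$.
For $A\subseteq W$, let $M_A$ be $M$ with the value of $X$ changed so that $\|X^s\|=A$, and let $F(A)=\|\psi^s\|^{M_A}$.
This operator is monotone.
Complementation exchanges least and greatest fixed-points, so $\|\varphi^s\|^M$ is the least fixed-point of $F$ if $\varphi^s$ is inductive, and the greatest otherwise.
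Choose
\[A=\begin{cases}B&\text{if $\varphi^s$ is inductive,}\\ \|\varphi^s\|^M&\text{otherwise.}\end{cases}\]
It suffices to prove $F(A)\subseteq B$: in the first case by the Knaster--Tarski Theorem, and in the second because $F(A)=A$.

The set $A$ is an upset if $s=+$ and a downset if $s=-$, either because $\dom G$ is closed under cones or by Proposition~\ref{prop::persistence}.
Hence $M_A$ is a $\ck$-model.
The induction hypothesis gives a certificate $H$ for $(M_A,\psi^s)$ whose domain contains $w:\psi^s$ for all $w\in F(A)$.
Since $X$ is treated as an atom in $\psi$, every claim about $X$ in $\dom H$ has the form $w:X^s$ with $w\in A$, and its justification is just its cone.
Add $w:\psi^s$ to each such justification.
All other clauses are the same for $(M_A,\psi^s)$ and $(M,\varphi^s)$, so the result is a selection $H'$ for $(M,\varphi^s)$.
It satisfies the hypotheses of Lemma~\ref{lem::maximal}:
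\begin{itemize}
\item If $\varphi^s$ is inductive, the added claims lie in $\dom G$, as $A=B$.
An $H'$-path avoiding $\dom G$ is therefore an $H$-path, and is not progressing.
\item Otherwise, the added claims lie in $\dom H$, as $A=F(A)$.
An $H'$-path either has an $H$-path as a tail or regenerates $X$ infinitely often.
In the latter case $X$ is outermost, and its binder $\varphi^s$ is not inductive.
In neither case is the path progressing.
\end{itemize}
Thus $\dom H\subseteq\dom G$, and so $F(A)\subseteq B$.
\end{proof}

\subsection{Equivalence of Kripke and Game Semantics}\label{subsec::games}
In terms of clauses, the evaluation game $\mathcal G(M,w\models\varphi)$ of~\cite{Pac26} is as follows, up to forced moves.
A main position consists of a pair $v:\psi$ and an assignment of roles to the players $\mathsf I$ and $\mathsf{II}$.
The Verifier \emph{asserts} $v:\psi^+$ and the Refuter asserts $v:\psi^-$.
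Initially $\mathsf I$ asserts $w:\varphi^+$.

Refuter picks a clause of $v:\psi$, and Verifier picks a member $c$ of it.
Play continues at the position where the player who picked $c$ asserts $c$.
For $\to$ and $\Diamond$, Refuter names the clause by a world $v'\succeq v$, and Verifier answers from an auxiliary position which records only $v'$, $\psi$ and the roles.
A player who cannot move loses.
An infinite run is lost by the player whose assertions form a progressing thread.

\begin{theorem}\label{thm::games}
Let $M$ be a $\ck$-model, $w$ a world and $\varphi$ a clean sentence.
Then $\mathsf I$ has a winning strategy in $\mathcal G(M,w\models\varphi)$ iff $w\models\varphi$, and $\mathsf{II}$ has one iff $w\not\models\varphi$.
The strategies can be taken positional.
\end{theorem}
\begin{proof}
One player's initial assertion is correct, so it lies in the domain of a certificate $G$.
When asserting $p\in\dom G$, this player moves as follows.
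As Refuter, pick the clause used by $G(p)$.
As Verifier, pick a member of the given clause that lies in $G(p)$.
At an auxiliary position for $v'$ and $\psi$, use $G(v':\psi^+)$ instead; this is possible since $v':\psi^+\in\cone(p)$ and the given clause is also a clause of $v':\psi$.

This strategy is positional and always provides a move.
In an infinite run, the player's assertions, with the claims $v':\psi^+$ inserted, form a $G$-path.
So the strategy wins, and the other player cannot have a winning strategy.
\end{proof}

\section{Non-wellfounded proof system}
\subsection{Basic Definitions}
Fix a clean sentence $\varphi$ and a countably infinite set of \emph{labels}.
We write a sequent $\mathbf R,\Gamma\vdash\Delta$ as one finite set.
It contains the statements $x\preceq y$ and $xRy$ of $\mathbf R$, the formulas $x:\psi^+$ for $x:\psi\in\Gamma$, and the formulas $x:\psi^-$ for $x:\psi\in\Delta$.
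An auxiliary connective $\hat\Diamond$, the \emph{local diamond}, may occur on the right.

Every rule keeps its whole conclusion in each premise.
Table~\ref{table::rules} therefore lists only what the conclusion must contain and what the premises add.
The added items may already be present.
The required formula is \emph{principal}, and the added formulas are \emph{minor}.

\begin{table}[htb]
\centering
\renewcommand\arraystretch{1.2}
\caption{The rules of $\muck$. The word ``or'' separates two premises.}\label{table::rules}
\begin{tabular}{l|l|l}
rule & conclusion contains & premises add\\\hline
$\land$l & $x:(\chi\land\theta)^+$ & $x:\chi^+,\ x:\theta^+$\\
$\land$r & $x:(\chi\land\theta)^-$ & $x:\chi^-$ \ or \ $x:\theta^-$\\
$\lor$l & $x:(\chi\lor\theta)^+$ & $x:\chi^+$ \ or \ $x:\theta^+$\\
$\lor$r & $x:(\chi\lor\theta)^-$ & $x:\chi^-,\ x:\theta^-$\\
$\to$l & $x:(\chi\to\theta)^+$ & $x:\chi^-$ \ or \ $x:\theta^+$\\
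$\to$r & $x:(\chi\to\theta)^-$ & $x\preceq y,\ y:\chi^+,\ y:\theta^-$ \ ($y$ fresh)\\
$\Box$l & $x:(\Box\chi)^+$ & $y:\chi^+$ for all $xRy$ in the conclusion\\
$\Box$r & $x:(\Box\chi)^-$ & $x\preceq y,\ yRz,\ z:\chi^-$ \ ($y,z$ fresh)\\
$\Diamond$l & $x:(\Diamond\chi)^+$ & $xRy,\ y:\chi^+$ \ ($y$ fresh)\\
$\Diamond$r & $x:(\Diamond\chi)^-$ & $x\preceq y,\ y:(\hat\Diamond\chi)^-$ \ ($y$ fresh)\\
$\hat\Diamond$r & $x:(\hat\Diamond\chi)^-$ & $y:\chi^-$ for all $xRy$ in the conclusion\\
$\eta$l, $\eta$r & $x:(\eta X.\psi_X)^t$ & $x:\psi_X^t$\\
regen-l, regen-r & $x:X^t$ & $x:\psi_X^t$\\
$\preceq$-pres & $x:\psi^+,\ x\preceq y$ & $y:\psi^+$\\
$\preceq$-trans & $x\preceq y,\ y\preceq z$ & $x\preceq z$
\end{tabular}
\end{table}

A sequent is an \emph{axiom} if it contains either
\begin{itemize}
\item[($\mathsf{id}$)] $x:P^+$ and $x:P^-$, where $P\in\mathrm{Prop}$; or
\item[($\bot$l)] $x:\bot^+$ and $y:a^-$, where $a\in\mathrm{Prop}\cup\{\bot\}$ and a possibly empty chain of $\preceq$- and $R$-statements of the sequent leads from $x$ to $y$.
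\end{itemize}

\begin{definition}
A \emph{pre-proof} of $\varphi$ is a possibly infinite tree of rule applications with root $\{x_0:\varphi^-\}$ whose leaves are axioms.
A \emph{trace} along an infinite branch $S_0,S_1,\dots$ is a sequence of formulas $p_i\in S_i$ such that, for each $i$, either $p_{i+1}=p_i$, or $p_i$ is principal and $p_{i+1}$ is minor in the step from $S_i$ to $S_{i+1}$.
Dropping labels and reading $\hat\Diamond$ as $\Diamond$ turns a trace into a thread of $\varphi^-$.
The trace is \emph{progressing} if this thread is.
We write $\muck\vdash\varphi$ if $\varphi$ has a \emph{proof}: a pre-proof with a progressing trace along every infinite branch.
\end{definition}

\begin{remark}\label{rem::corrections}
The text of~\cite{Pac26} calls pre-proofs finite, and describes regeneration as a step to $\eta X.\psi_X$.
We follow its definition of proofs, which concerns infinite branches, and its regeneration rules, which lead to $\psi_X$.
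Beyond these readings we have made three corrections.
Theorem~\ref{thm::main} fails if any one is omitted.
\begin{enumerate}
\item The printed $\Box$r adds $y:\chi^-$ instead of $z:\chi^-$.
Together with $\to$r, $\preceq$-pres and $\mathsf{id}$, it proves the invalid formula $P\to\Box P$.
\item The printed traces follow neither $\preceq$-pres nor the antecedent in $\to$r.
Both are needed for the valid formula $(\mu X.\Box X)\to(\mu Y.\Box Y)$.
No axiom can occur above it, and a progressing trace must enter the antecedent and then follow $\Box$l infinitely often.
Each $\Box$l step ends at a label created as the $z$ of $\Box$r.
Such a label never gets an $R$-successor, so the trace must leave it by $\preceq$-pres.
\item The printed $\bot$l requires $x=y$ and $a\in\mathrm{Prop}$.
The valid formulas $\bot\to\bot$ and $\bot\to\Box P$ then never lead to an axiom, and they have no progressing traces.
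The first contains no proposition.
In the second, $\bot^+$ spreads only along $\preceq$, whereas $P^-$ occurs only at labels with no $\preceq$-predecessor.
Allowing an arbitrary formula for $a$, as in~\cite[Remark~1]{Pac26}, is unsound: $\bot\to\Diamond P$ fails at a world of $W^\bot$ without $R$-successors.
\end{enumerate}
\end{remark}

Lemmas~\ref{lem::soundness} and~\ref{lem::completeness} give the two directions of the main theorem.

\begin{theorem}\label{thm::main}
For every clean sentence $\varphi$, and so for every well-named one, $\muck\vdash\varphi$ if and only if $\ck\models\varphi$.
\end{theorem}

\subsection{Soundness}
\begin{lemma}\label{lem::soundness}
If $\varphi$ is a clean sentence and $\muck\vdash\varphi$, then $\ck\models\varphi$.
\end{lemma}
\begin{proof}
Suppose $\varphi$ fails at a world $w$ of $M$, and let $T$ be a pre-proof of $\varphi$.
Lemma~\ref{lem::certificate} gives a certificate $G$ for $(M,\varphi^-)$ with $w:\varphi^-\in\dom G$.
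We climb a branch of $T$ while extending a map $r$ from labels to worlds, starting from $r(x_0)=w$.
Write $r(x:\psi^t)$ for the claim $r(x):\psi^t$.
As an exception, a formula $y:(\hat\Diamond\chi)^-$ gets the same image as the formula $x:(\Diamond\chi)^-$ that produced it.
That formula is unique because $y$ was fresh.

We maintain three conditions: $r$ preserves the relational statements; it sends all formulas into $\dom G$; and $r(q)\in G(r(p))$ whenever $p$ is principal and $q$ is minor on the branch.
For new formulas, the third condition implies the second.
Let $p$, with label $x$, be the principal formula of the next inference, if there is one.
\begin{itemize}
\item For $\preceq$-trans, use transitivity. For $\preceq$-pres, the image of the minor formula lies in $\cone(r(p))$.
\item For $\land$l, $\Box$l, $\eta$l and regen-l, the image of each minor formula is the only member of a clause, so it lies in $G(r(p))$.
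\item For $\lor$l, $\to$l and $\Diamond$l, consider the clause in the table, taking $v=r(x)$ in the last two cases.
It has a member in $G(r(p))$.
This member determines the premise or, for $\Diamond$l, the value of the fresh label.
\item For the right rules other than $\hat\Diamond$r, $G(r(p))$ contains the opposites of all members of some clause.
This clause determines the premise for $\land$r.
For $\to$r, $\Box$r and $\Diamond$r, send $y$ to a world $v$ indexing the clause; for $\Box$r, also send $z$ to its world $u$.
The minor formula of $\Diamond$r has image $r(p)\in G(r(p))$.
In the other cases, the images of the minor formulas are among those opposites.
\item For $\hat\Diamond$r with $p=x:(\hat\Diamond\chi)^-$, the world $r(x)$ was chosen so that $u:\chi^-\in G(r(p))$ whenever $r(x)Ru$.
This covers all minor formulas.
\end{itemize}

Claims about atoms in $\dom G$ are correct.
Since $W^\bot$ is closed under both relations and is contained in every $V(P)$, no sequent on the branch is an axiom.
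So the branch is infinite.
As $p\in G(p)$ for all $p\in\dom G$, the map $r$ sends each trace along it to a $G$-path with the same thread.
No such trace is progressing, and $T$ is not a proof.
\end{proof}

\subsection{Completeness}
\begin{lemma}\label{lem::completeness}
If $\varphi$ is a clean sentence and $\ck\models\varphi$, then $\muck\vdash\varphi$.
\end{lemma}
\begin{proof}
A \emph{task} is a rule together with an instance of its middle column in Table~\ref{table::rules}.
It is \emph{available} in every sequent containing those items.
List the countably many tasks so that each appears infinitely often.
Grow a tree from $\{x_0:\varphi^-\}$, moving through the list along each branch: stop at axioms, and otherwise perform the next available task.
There always is one, since the valid sentence $\varphi$ is not an atom and $x_0:\varphi^-$ is never removed.
The result is a pre-proof.
On an infinite branch, every task that becomes available is performed infinitely often.

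Let $S_0,S_1,\dots$ be an infinite branch, with union $S$.
We must find a progressing trace along it.
Define $M$ as follows:
\begin{itemize}
\item $W$ is the set of labels in $S$;
\item $R$ is given by the $R$-statements of $S$, and $\preceq$ by the reflexive closure of its $\preceq$-statements;
\item $W^\bot$ is the closure of $\{x\mid x:\bot^+\in S\}$ under $\preceq$- and $R$-successors;
\item $V(P)=W^\bot\cup\{x\mid x:P^+\in S\}$, and $V(X)=\emptyset$ for variables $X$.
\end{itemize}
This is a $\ck$-model, by the tasks for $\preceq$-trans and $\preceq$-pres.
The formulas of $S$ without $\hat\Diamond$ are claims over $M$.
Those about atoms are correct: the positive ones by definition, and the negative ones because no $S_i$ is an axiom.

Fix $i$ and a claim $p\in S_i$.
Say that $q$ is \emph{reached} if a finite piece of trace leads from $p$ in $S_i$ to $q$ in a later sequent, and its thread changes in the last step and only there.
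We show:
\begin{enumerate}
\item[(a)] if $p=x:\psi^+$, then every clause of $x:\psi$ has a member that is reached;
\item[(b)] if $p=x:\psi^-$, then for some clause of $x:\psi$, the opposite of every member is reached.
\end{enumerate}
For atoms, both follow from correctness.
For other formulas, we use that a trace can wait until the desired task is next performed.

In (a), if $\psi$ is a conjunction, a disjunction, a fixed-point formula or a variable, wait for its left rule.
Otherwise the clause is indexed by some $v\succeq x$.
Move to $v:\psi^+$ by $\preceq$-pres, unless $v=x$, and then wait for the left rule at $v$.
For a clause $\{u:\chi^+\}$ of $\Box\chi$, use an application made after $vRu$ has appeared.
In each case some minor formula on the branch belongs to the clause.

In (b), wait for the right rule.
Unless it is $\Diamond$r, its minor formulas on the branch are the opposites of the members of a clause.
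The rule $\Diamond$r gives $x\preceq y$ and $y:(\hat\Diamond\chi)^-$.
For each $u$ with $yRu$ in $M$, a later application of $\hat\Diamond$r continues the trace to $u:\chi^-$.
So the clause indexed by $y$ works.

Since $\varphi$ is valid, Lemma~\ref{lem::certificate} gives a certificate $G$ for $(M,\varphi^+)$ with $x_0:\varphi^+\in\dom G$.
Start a trace at $p_0=x_0:\varphi^-$.
Suppose it has arrived at $p_n$, with $\bar p_n\in\dom G$.
If $p_n$ is positive, $G(\bar p_n)$ contains the opposites of all members of some clause; apply (a) to this clause.
If $p_n$ is negative, $G(\bar p_n)$ meets the clause given by (b).
Either way we reach a claim $p_{n+1}$ with $\bar p_{n+1}\in G(\bar p_n)$.

Now $\bar p_0,\bar p_1,\dots$ is a $G$-path, so it is not progressing.
Its thread changes at every step, so the opposite thread is progressing.
Up to repetitions, that is the thread of the trace we have built.
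\end{proof}

\section{\texorpdfstring{$\muik$}{muIK} and \texorpdfstring{$\mugk$}{muGK}}
An \emph{$\mathsf{IK}$-model} is a $\ck$-model with $W^\bot=\emptyset$ that satisfies the first two conditions below.
A \emph{$\mathsf{GK}$-model} is an $\mathsf{IK}$-model that also satisfies the third.
\begin{center}
\renewcommand\arraystretch{1.2}
\begin{tabular}{l|l|l}
& if & then\\\hline
$\mathsf{fwd}$ & $x\preceq x'$ and $xRy$ & $y\preceq y'$ and $x'Ry'$, for some $y'$\\
$\mathsf{bwd}$ & $xRy$ and $y\preceq y'$ & $x\preceq x'$ and $x'Ry'$, for some $x'$\\
$\mathsf{lin}$ & $x\preceq y$ and $x\preceq z$ & $y\preceq z$ or $z\preceq y$
\end{tabular}
\end{center}
Each row is also a rule in the format of Table~\ref{table::rules}, where ``for some'' introduces a fresh label.
As in~\cite{Pac26}, $\muik$ extends $\muck$ by $\mathsf{fwd}$ and $\mathsf{bwd}$, and takes every sequent containing some $x:\bot^+$ as an axiom.
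The system $\mugk$ also has $\mathsf{lin}$.

\begin{theorem}
A clean sentence is provable in $\muik$ iff it holds in all $\mathsf{IK}$-models, and provable in $\mugk$ iff it holds in all $\mathsf{GK}$-models.
\end{theorem}
\begin{proof}
The new rules have no principal or minor formulas, so they add no trace steps.
In the proof of Lemma~\ref{lem::soundness}, each frame condition supplies the value of the fresh label, or the premise, for its rule.
The new axiom is never reached, because $W^\bot=\emptyset$.

In the proof of Lemma~\ref{lem::completeness}, include tasks for the new rules.
The new axiom forces $W^\bot=\emptyset$ in the model of an infinite branch.
An instance of a frame condition is trivial if one of its $\preceq$-hypotheses relates a label to itself.
Any other instance has all its hypotheses in $S$, so the corresponding task is performed.
Thus $M$ belongs to the required class, and the rest of the proof applies unchanged.
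\end{proof}

\section{Future Work}
Our proof search keeps every label and repeats every task, so it does not in general produce finitely presented proofs.
It leaves open the problems raised in~\cite{Pac26} on cyclic systems and on the completeness of Hilbert-style axiomatizations.
It would be interesting to know whether the labels that a progressing trace still needs can be tracked so that the others may be discarded.

\appendix
\section{Proof of Proposition~\ref{prop::persistence}}\label{app::A}
Allow variables to take arbitrary subsets of $W$ as values.
By induction on $\psi$, the set $\|\psi\|$ is monotone in the value of $X$ if all free occurrences of $X$ are positive, and antitone if all are negative.
Indeed, $\to$ is antitone in its first argument, and all other arguments of connectives are monotone.
For binders, the Knaster--Tarski Theorem shows that enlarging a monotone operator pointwise enlarges its least and greatest fixed-points.

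For the second statement, use induction on $\psi$, for all $\ck$-models.
Only the binders need an argument.
By the induction hypothesis, the associated operator $F$ sends upsets to upsets.
Let $L$ be its least fixed-point and $U$ the largest upset contained in $L$.
Then $F(U)$ is an upset contained in $L$, so $F(U)\subseteq U$, and hence $L=U$.
Dually, let $N$ be the greatest fixed-point and $U$ the least upset containing $N$.
Then $F(U)$ is an upset containing $N$, so $U\subseteq F(U)$, and hence $N=U$.

\section{Proof of Proposition~\ref{prop::outermost}}\label{app::B}
Passing to a child shortens the formula, so the thread regenerates some variable infinitely often.
Pass to a tail in which only such variables are regenerated, and among them choose $X$ with $\psi_X$ longest.
If $Y$ is bound in $\varphi$ and free in $\eta X.\psi_X$, then $\eta X.\psi_X$ is a subformula of $\psi_Y$, so the tail does not regenerate $Y$.
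Hence, once the tail has regenerated $X$, it stays among the subformulas of $\psi_X$, and every other variable it regenerates is bound in $\psi_X$.
These variables have shorter bodies than $X$, which gives uniqueness.

\end{document}
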